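\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\def\sX{{\mathsf X}}
\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cV{{\mathcal V}}
\def\cE{{\mathcal E}}
\def\md{{\mathrm d}}
\def\eps{\varepsilon}
\def\rmix{\rho_{\mathrm{mix}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Convergence rates for adaptive importance samplers\\ that compete with every mixture of proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimised adaptive importance samplers tune an exponential-family proposal by minimising its $\chi^2$-divergence from the target. Akyildiz and M\'iguez bounded their mean squared error, after $t$ iterations with $N$ samples each, by a multiple of $(\rho^\star+\mathcal O(1/\sqrt t))/N$, where $\rho^\star-1$ is the divergence of the best proposal in the family. We construct a sampler that improves both terms, under the same moment condition and with the same number of target evaluations. The constant $\rho^\star$ is replaced by that of the best \emph{mixture} of arbitrarily many members of the family, which can be exponentially smaller. The term $1/\sqrt t$ is replaced by $1/(tN)$, up to logarithmic factors. The target need not be normalised, bounded or continuous. When the sufficient statistic is one-to-one, a variant drives the constant to $1$. The analysis extends to Student families, for which the usual adaptation problem is not convex. We also prove lower bounds: the exponent of $tN$ is optimal, the power of the logarithm must grow linearly with the dimension, and samplers that evaluate the target only at draws from the family are polynomially slower.
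\end{abstract}

\section{Introduction}

Importance sampling (IS) approximates an expectation under a target distribution by weighting samples from a proposal. Its accuracy depends heavily on the proposal, and adaptive importance sampling (AIS) methods use past evaluations of the target to find a good one; see \citet{bugallo2017} for a survey. For bounded test functions, the mean squared error (MSE) with $N$ samples is at most a multiple of $\rho/N$, where $\rho-1$ is the $\chi^2$-divergence between target and proposal \citep{agapiou2017}. One may therefore ask how small adaptation can make $\rho$, and how quickly.

Much of the theory concerns a single proposal from a parametric family. \citet{arouna2004} minimised the variance by stochastic approximation, \citet{ryu2014} showed that this problem is convex for exponential families, and \citet{portier2018} proved central limit theorems with the variance of the best member. \citet{akyildiz2021} gave bounds that are explicit in both $N$ and the number of iterations $t$. Their optimised adaptive importance sampler (OAIS) approaches the best value $\rho^\star$ in the family at rate $1/\sqrt t$. \citet{akyildiz2022} treated non-convex families by Langevin dynamics, with a residual error that depends on the step-size and the temperature, and \citet{perello2023} obtained the rate $\log t/\sqrt t$ for AdaGrad. None of these bounds goes below $\rho^\star/N$. This matters because $\rho^\star$ is very large for targets as simple as two separated Gaussian modes.

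Mixtures are the usual remedy \citep{cappe2008}. The weights of a fixed, finite list of components have been optimised by \citet{douc2007}, \citet{li2013}, \citet{he2014} and, with regret bounds, \citet{borsos2019}. Closest to our benchmark is the work of \citet{daudel2021}, who minimise $\alpha$-divergences over mixing measures. They prove a rate $1/t$ for exact, uniformly bounded gradients and a rate $1/\sqrt t$ for stochastic mirror descent. Another remedy is a kernel estimate of the target \citep{zhang1996,delyon2021,aeckerle2026}, whose rates depend on how well the target density can be estimated, and hence on its regularity.

Here we show that the moment condition of \citet{akyildiz2021} is already enough to compete with all mixtures at a nearly parametric rate. Let $\rmix\le\rho^\star$ be the infimum of $\rho$ over mixtures of the family. After $n=tN$ evaluations of the unnormalised target, our proposal $\hat q_n$ satisfies
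\[
\bE[\rho(\hat q_n)]\le \rmix+\mathcal O\big((\log n)^{3d_\theta}/n\big),
\]
where $d_\theta$ is the dimension of the family. The target enters the remainder only through a fourth moment of the weights. To our knowledge, no such rate against $\rmix$ was known, nor were the lower bounds that accompany it.

The method is to optimise the \emph{reciprocal} of the proposal, represented by piecewise polynomials. The objective is then linear, and the requirement that the proposal has mass at most one becomes a curved constraint. Several ingredients come from elsewhere. That a curved constraint set gives fast rates for linear losses was shown by \citet{huang2017}. Our design density is the Christoffel density of weighted least squares \citep{cohen2017}. Polynomial approximation underlies the nearly parametric rates for estimating mixtures \citep{ghosal2001}. Our lower bound on the proposal is a form of defensive sampling \citep{hesterberg1995}, and with polynomials of degree zero the update resembles Neyman allocation and the VEGAS algorithm \citep{lepage1978}.

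Sec.~\ref{sec:back} recalls the OAIS bound and defines the mixture benchmark. Sec.~\ref{sec:alg} describes the sampler, Sec.~\ref{sec:analysis} contains the upper and lower bounds, and Sec.~\ref{sec:conc} discusses their limitations. The longer proofs are in the Appendix.

\subsection*{Notation}

The state space is a Borel set $\sX\subseteq\bR^{d_x}$, and integrals are with respect to Lebesgue measure. A density and its measure share one symbol. The target is $\pi=\Pi/Z_\pi$, where only $\Pi$ can be evaluated, and $(\varphi,\pi)=\int\varphi\pi$. The proposal family $\{q_\theta:\theta\in\Theta\}$ consists of densities that are positive on $\sX$. For a function $q\ge0$ and $p\ge2$ we set
\[
m_p(q)=\int\frac{\pi^p}{q^{p-1}},\qquad \rho(q)=m_2(q),\qquad \kappa=\frac{p-2}{2},
\]
with $0/0=0$. If $q$ is a density, then $m_p(q)$ is the $p$-th moment of the weight $\pi/q$, and Jensen's inequality gives $1\le\rho(q)\le m_p(q)$. We write $[K]=\{1,\dots,K\}$, and $c_\varphi=4\|\varphi\|_\infty^2$ for a bounded measurable $\varphi$.

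\section{Background}\label{sec:back}

\subsection{Importance sampling}

Given independent samples $x^{(1)},\dots,x^{(N)}$ from a density $q$, the self-normalised estimator of $(\varphi,\pi)$ is
\begin{equation}\label{eq:snis}
(\varphi,\pi_q^N)=\frac{\sum_{i=1}^N W(x^{(i)})\varphi(x^{(i)})}{\sum_{i=1}^N W(x^{(i)})},\qquad W=\Pi/q .
\end{equation}
The following bound is from \citet[Theorem 2.1]{agapiou2017}.

\begin{thm}\label{thm:is}
If $\rho(q)<\infty$ and $\varphi$ is bounded, then $\bE\big[((\varphi,\pi)-(\varphi,\pi_q^N))^2\big]\le c_\varphi\rho(q)/N$.
\end{thm}
\begin{proof}
Let $S_0$ and $S_1$ be the sample means of $\pi/q$ and $\varphi\pi/q$. Then
\[
(\varphi,\pi_q^N)-(\varphi,\pi)=(\varphi,\pi_q^N)(1-S_0)+\big(S_1-(\varphi,\pi)\big),
\]
and each term has $L_2$ norm at most $\|\varphi\|_\infty\sqrt{\rho(q)/N}$.
\end{proof}

\subsection{OAIS with exponential family proposals}

Our main setting is the following.

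\begin{assumption}\label{ass:exp}
The proposals are $q_\theta(x)=\exp(\theta^\top T(x)-A(\theta))h(x)$, where $T:\sX\to\bR^{d_\theta}$ is Borel and $A$ is the log-normaliser. The set $\Theta$ is a compact subset of the interior of $\{A<\infty\}$.
\end{assumption}

Let $\rho^\star=\inf_{\theta\in\Theta}\rho(q_\theta)$. The averaged stochastic gradient OAIS makes $2N$ evaluations of $\Pi$ per iteration, half for the gradient and half for the estimator. With $\Theta$ convex, bounded gradients, and
\begin{equation}\label{eq:amass}
\sup_{\theta\in\Theta}\int\frac{\Pi^4}{q_\theta^3}\,\|T-\nabla A(\theta)\|_2^2<\infty,
\end{equation}
\citet[Theorem 6]{akyildiz2021} prove that its MSE at iteration $t$ is at most
\begin{equation}\label{eq:am}
\frac{c_\varphi\rho^\star}{N}+\frac{C_1+C_3}{\sqrt t\,N}+\frac{C_2}{\sqrt t\,N^2},
\end{equation}
where $C_1,C_2,C_3$ do not depend on $t$ or $N$. We use a weaker moment condition than \eqref{eq:amass}.

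\begin{assumption}\label{ass:mom}
For some $p\in(2,4]$, we have $M_p:=\sup_{\theta\in\Theta}m_p(q_\theta)<\infty$.
\end{assumption}

\begin{lem}\label{lem:weaker}
Let Assumption~\ref{ass:exp} hold for a family with at least two distinct distributions. Then \eqref{eq:amass} implies Assumption~\ref{ass:mom} with $p=4$.
\end{lem}
\begin{proof}
Deferred to Appendix~\ref{app:weaker}.
\end{proof}

\subsection{Mixture proposals}

Our benchmark is
\[
\rmix=\inf\{\rho(q): q\text{ is a finite convex combination of densities }q_\theta,\ \theta\in\Theta\}.
\]
The number of components is not restricted, and $1\le\rmix\le\rho^\star$.

\begin{rem}\label{rem:general}
If $\rmix<\infty$, then $\rmix\le\rho(q_G)$ for every continuous mixture $q_G=\int q_\theta\,G(\md\theta)$ as well. Indeed, take a finite mixture $q'$ with $\rho(q')<\infty$, a number $\eta\in(0,1)$ and independent $\theta_i\sim G$. Almost surely, the densities $(1-\eta)\ell^{-1}\sum_{i\le\ell}q_{\theta_i}+\eta q'$ converge almost everywhere to $(1-\eta)q_G+\eta q'$. Dominated convergence gives $\rmix\le\rho(q_G)/(1-\eta)$, and we let $\eta\to0$. $\square$
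\end{rem}

\begin{rem}\label{rem:gap}
The gap between the two benchmarks can be large. Let $q_\theta=\mathcal N(\theta,1)$, $\Theta=[-R,R]$ with $R\ge1$, and $\pi=\frac12(q_{-R}+q_R)$. Then
\[
\rho(q_\theta)=\tfrac14\big(e^{(R-\theta)^2}+e^{(R+\theta)^2}+2e^{\theta^2-R^2}\big)
\]
is even and convex in $\theta$. Hence $\rho^\star=\cosh(R^2)$, whereas $\rmix=1$. $\square$
\end{rem}

\section{Algorithms}\label{sec:alg}

We first divide $\sX$ into cells on which the reciprocal of every mixture is nearly a polynomial. We then fit these polynomials to evaluations of $\Pi$.

\subsection{Local description of the proposal family}

For a real power series $F(z)=\sum_\alpha f_\alpha z^\alpha$ in $d$ variables, let $\|F\|_*=\sum_\alpha|f_\alpha|2^{|\alpha|}$. Define the convex set
\[
\cF=\{F: F(0)=1,\ \|F-1\|_*\le1/2\}.
\]
Every $F\in\cF$ takes values in $[3/4,5/4]$ on $[-1,1]^d$.

\begin{defn}\label{def:atlas}
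Let $0<\eps\le1/8$. An \emph{$\eps$-atlas} of dimension $d$ and size $K\ge1$ consists of a measurable partition $\sX_0,\dots,\sX_K$ of $\sX$, up to a null set, together with the following objects.
\begin{itemize}
\item[(i)] A function $u$ on $\sX_0$ with $\int_{\sX_0}u\le\eps$ and $q_\theta\le u$ on $\sX_0$ for all $\theta$.
\item[(ii)] For each $j\in[K]$, a positive probability density $\mu_j$ on $\sX_j$, a measurable map $\tau_j:\sX_j\to[-1,1]^d$, numbers $c_j(\theta)>0$ and series $F_{j,\theta}\in\cF$ such that, for all $\theta$,
\[
q_\theta=c_j(\theta)\,F_{j,\theta}(\tau_j)\,\mu_j\quad\text{on }\sX_j .
\]
\end{itemize}
We write $\sX'=\sX_1\cup\dots\cup\sX_K$ and $c_j^{\min}=\inf_{\theta}c_j(\theta)$.
\end{defn}

An atlas depends on the family but not on the target. Since $F_{j,\theta}\ge3/4$, we always have $\sum_jc_j(\theta)\le4/3$.

\begin{lem}\label{lem:atlas}
Let Assumption~\ref{ass:exp} hold and fix $\theta_0\in\Theta$. For all $\eps\in(0,1/8]$ and $\omega\ge1$ there is an $\eps$-atlas of dimension $d_\theta$ and size $K\le C(\omega\log(1/\eps))^{d_\theta}$, where $C$ depends only on the family and $\theta_0$. Its cells $\sX_j$, $j\in[K]$, are preimages under $T$ of cubes with side proportional to $1/\omega$, and $\mu_j$ is $q_{\theta_0}$ conditioned on $\sX_j$.
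\end{lem}
\begin{proof}
Deferred to Appendix~\ref{app:atlas}.
\end{proof}

The parameter $\omega$ equals $1$ in our main theorem. It is allowed to grow only in Theorem~\ref{thm:one}.

\subsection{The adaptation step}

Fix an $\eps$-atlas and $\omega\ge1$. Define a polynomial degree $k$ and a defensive function $\lambda$ on $\sX'$ by
\[
k=\lceil\log_2(1/\eps)\rceil,\qquad \lambda_j=\frac12\Big(\frac{c_j^{\min}}{\omega}+\frac{\eps}{K}\Big),\qquad \lambda=\lambda_j\mu_j\ \text{ on }\sX_j .
\]
Note that $\int\lambda\le2/3+1/16<1$. Let $\cV$ be the vector space of functions on $\sX'$ of the form
\[
g=P_j(\tau_j)/\mu_j\quad\text{on }\sX_j,\quad j\in[K],
\]
where the $P_j$ are polynomials of total degree at most $k$. Our candidates for the reciprocal of the proposal form the set $\cG\subset\cV$ given by the constraints
\begin{equation}\label{eq:G}
0<P_j(z)\le\min\{1/\lambda_j,\,3P_j(z')\}\quad\text{for }j\in[K],\ z,z'\in[-1,1]^d,\qquad \int_{\sX'}\frac1g\le1 .
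\end{equation}
These constraints are convex, are satisfied by $g=1/\lambda$, and force $P_j\ge1/3$ on the cube. The feasible coefficient vectors therefore form a non-empty compact convex set.

Next we choose where to evaluate $\Pi$. For each $j$, take polynomials $E_{j,1}=1,E_{j,2},\dots,E_{j,D_j}$ of degree at most $k$ such that the functions $E_{j,l}(\tau_j)$ form an orthonormal basis of $\{P(\tau_j):\deg P\le k\}$ in $L_2(\mu_j)$. Set
\begin{equation}\label{eq:r}
D=\sum_{j=1}^KD_j\le K(k+1)^d,\qquad r=\frac{\mu_j}{D}\sum_{l=1}^{D_j}E_{j,l}(\tau_j)^2\quad\text{on }\sX_j .
\end{equation}
Then $r$ is a positive probability density on $\sX'$. Given independent $x_1,\dots,x_n\sim r$, we solve
\begin{equation}\label{eq:erm}
\hat g\in\operatorname*{argmin}_{g\in\cG}\hat\cL(g),\qquad \hat\cL(g)=\frac1n\sum_{i=1}^n\frac{\Pi^2(x_i)\,g(x_i)}{r(x_i)},
\end{equation}
breaking ties by the smallest Euclidean norm of the coefficients. The resulting proposal density is
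\begin{equation}\label{eq:qhat}
\hat q_n\propto\frac1{\hat g}\,\mathbf 1_{\sX'}+u\,\mathbf 1_{\sX_0}.
\end{equation}
Multiplying $\Pi$ by a constant does not change $\hat q_n$, and there is no step-size. Since $\hat\cL$ is linear, it can be stored as $D$ running sums.

\subsection{Reciprocal OAIS}

Algorithm~\ref{alg} repeats the adaptation step over epochs of doubling length, so the number of iterations need not be known in advance. Like the averaged OAIS, it evaluates $\Pi$ exactly $2N$ times per iteration. The proposal in use at iteration $t$ is built from $n$ points, where $tN/4<n\le tN$.

\begin{algorithm}[t]
\caption{Reciprocal OAIS}\label{alg}
\begin{algorithmic}[1]
\For{$\ell=0,1,2,\dots$}
\State Put $n=2^\ell N$. Take an $\eps$-atlas with $\eps=1/(8n)$, form $\cG$ and $r$, and reset $\hat\cL$.
\For{$t=2^\ell,\dots,2^{\ell+1}-1$}
\State Draw $N$ points from $r$ and add their terms to $\hat\cL$.
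\State If $t=2^{\ell+1}-1$, solve \eqref{eq:erm} and set $q=\hat q_n$ as in \eqref{eq:qhat}.
\State Draw $N$ new points from $q$ and output $(\varphi,\pi_t^N):=(\varphi,\pi_q^N)$ as in \eqref{eq:snis}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:cost}
We measure cost by evaluations of $\Pi$. The algorithm also needs integrals against the $\mu_j$, which do not involve $\Pi$, and one convex programme per epoch. We treat these computations as exact. On each cell, $r$ and $\hat q_n$ can be sampled by rejection from $\mu_j$, the latter with acceptance probability at least $1/3$. For the family $\mathcal N(\theta,I)$, each $\mu_j$ is a product of truncated normal densities. In general $\hat q_n$ is not itself a mixture of the family. $\square$
\end{rem}

\section{Analysis}\label{sec:analysis}

\subsection{An oracle inequality}

Fix an $\eps$-atlas and $\omega\ge1$. Call a function $q\ge0$ \emph{admissible} if $\int q\le1$, if $q\le u$ on $\sX_0$, and if
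\[
q=c_jF_j(\tau_j)\mu_j\ \text{ on }\sX_j,\qquad\text{with } c_j\ge c_j^{\min}/\omega\ \text{ and }\ F_j\in\cF,\qquad j\in[K].
\]
Every finite mixture is admissible, because $\cF$ is convex. The first lemma says that restricting the reciprocal to $\cG$ loses almost nothing.

\begin{lem}\label{lem:approx}
For every admissible $q$ there is $g\in\cG$ such that $gq\le(1+\eps)^2/(1-\eps)$ on $\sX'$.
\end{lem}
\begin{proof}
Deferred to Appendix~\ref{app:approx}.
\end{proof}

The second lemma is the source of the fast rate. The harmonic mean of two distinct densities has mass less than one, so it can be scaled up, and this lowers the objective whatever the target is. We use the norm $\|f\|_\lambda=(\int_{\sX'}f^2\lambda^3)^{1/2}$.

\begin{lem}\label{lem:curv}
For every $g\in\cG$ and every sample, there is $\delta\in[0,1)$ such that $f=\hat g-(1-\delta)g$ satisfies
\[
\hat\cL(f)\le0,\qquad |f|\le1/\lambda,\qquad\|f\|_\lambda\le3\sqrt\delta .
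\]
\end{lem}
\begin{proof}
Deferred to Appendix~\ref{app:curv}.
\end{proof}

Together they give an inequality that holds for every target.

\begin{thm}\label{thm:oracle}
For every $n\ge1$, every $p\in(2,4]$ and every admissible $q$,
\begin{equation}\label{eq:oracle}
\bE[\rho(\hat q_n)]\le(1+7\eps)\rho(q)+6\Big(\frac Dn\Big)^{\kappa}\int_{\sX'}\frac{\pi^p}{\lambda^{p-1}} .
\end{equation}
\end{thm}
\begin{proof}
Deferred to Appendix~\ref{app:oracle}.
\end{proof}

\begin{cor}\label{cor:rate}
If Assumption~\ref{ass:mom} holds and $\eps=1/(8n)$, then
\[
\bE[\rho(\hat q_n)]\le\rmix+100\,\omega^3KM_p\,(D/n)^\kappa .
\]
\end{cor}
\begin{proof}
On $\sX_j$ we have $q_\theta\le\frac54c_j(\theta)\mu_j$, so $\int_{\sX_j}\pi^p/\mu_j^{p-1}\le(\frac54c_j(\theta))^{p-1}M_p$. Take the infimum over $\theta$, use $c_j^{\min}\le2\omega\lambda_j$, and sum over $j$. This gives
\begin{equation}\label{eq:env}
\int_{\sX'}\frac{\pi^p}{\lambda^{p-1}}\le(5\omega/2)^{p-1}KM_p\le16\,\omega^3KM_p .
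\end{equation}
Now take the infimum over finite mixtures in \eqref{eq:oracle}, and use $7\eps\rmix\le M_p/n\le M_p(D/n)^\kappa$.
\end{proof}

\subsection{Convergence rate with exponential family proposals}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:exp} and~\ref{ass:mom} hold, and run Algorithm~\ref{alg} with $\omega=1$ and the atlases of Lemma~\ref{lem:atlas}. For all $t,N\ge1$ and all bounded $\varphi$,
\begin{equation}\label{eq:main}
\bE\Big[\big((\varphi,\pi)-(\varphi,\pi_t^N)\big)^2\Big]\le\frac{c_\varphi}{N}\left(\rmix+CM_p\,\frac{(\log(8tN))^{(p-1)d_\theta}}{(tN)^{(p-2)/2}}\right),
\end{equation}
where $C$ depends only on the proposal family and $\theta_0$. In particular, for $p=4$,
\begin{equation}\label{eq:main4}
\bE\Big[\big((\varphi,\pi)-(\varphi,\pi_t^N)\big)^2\Big]\le\frac{c_\varphi\rmix}{N}+\frac{c_\varphi CM_4(\log(8tN))^{3d_\theta}}{tN^2}.
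\end{equation}
\end{thm}
\begin{proof}
Condition on the current proposal and apply Theorem~\ref{thm:is}. The MSE is then at most $c_\varphi\bE[\rho(\hat q_n)]/N$, with $tN/4<n\le tN$. By Lemma~\ref{lem:atlas} and \eqref{eq:r}, we have $K\le C'(\log 8n)^{d_\theta}$ and $D\le C'(\log8n)^{2d_\theta}$, where $C'$ depends only on the family and $\theta_0$. The claim follows from Corollary~\ref{cor:rate}, since $1+2\kappa=p-1$.
\end{proof}

\begin{rem}
By Lemma~\ref{lem:weaker}, the bound \eqref{eq:main4} holds under the condition used for \eqref{eq:am}. It has $\rmix$ in place of $\rho^\star$, and its adaptation term has order $1/(tN^2)$, up to logarithms, in place of $1/(\sqrt tN)$. Third moments already give the exponent $1/2$ in $t$. The algorithm does not use $p$, $M_p$ or $Z_\pi$, and $\Theta$ need not be convex. $\square$
\end{rem}

\begin{rem}
Suppose that $p=4$ and that one estimate is wanted from $n_{\rm tot}\ge4$ evaluations in all. Adapt once with $n=\lfloor\sqrt{n_{\rm tot}}\rfloor$ and spend the rest on \eqref{eq:snis}. The same proof bounds the MSE by
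\[
\frac{c_\varphi}{n_{\rm tot}}\Big(\rmix+\mathcal O\big(M_4(\log n_{\rm tot})^{3d_\theta}/\sqrt{n_{\rm tot}}\big)\Big).
\]
To first order, this is the bound of Theorem~\ref{thm:is} for a sampler that is given the best mixture at no cost. $\square$
\end{rem}

\begin{rem}
A moment bound for a single finite mixture $q'$ also gives a guarantee. On $\sX_j$ we have $q'\le\frac53\mu_j\le(4K/\eps)\lambda$, so Theorem~\ref{thm:oracle} yields
\[
\bE[\rho(\hat q_n)]\le(1+7\eps)\rmix+6(4K/\eps)^{p-1}m_p(q')(D/n)^\kappa .
\]
In the example of Remark~\ref{rem:gap}, take $q'=\pi$, $p=4$ and $\eps=1/8$. Cover $[-R-2,R+2]$ by the cells of Appendix~\ref{app:atlas}, with $\theta_0=0$, and put $u=\sup_\theta q_\theta$ outside them. Then $K$ and $D$ are $\mathcal O(R^2)$, and $\mathcal O(R^8)$ evaluations give $\bE[\rho(\hat q_n)]\le2$. Every member of the family has $\rho\ge\cosh(R^2)$. $\square$
\end{rem}

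For the Gaussian, gamma and beta families, among others, $T$ is one-to-one. In that case, further logarithmic factors are enough to remove the effect of misspecification from the limit.

\begin{thm}\label{thm:one}
Let Assumptions~\ref{ass:exp} and~\ref{ass:mom} hold, and take $\omega=\log(8n)$ in each epoch, both in Lemma~\ref{lem:atlas} and in $\lambda$. Then \eqref{eq:main} holds with the exponent of the logarithm increased by $2d_\theta+3$. If $T$ is one-to-one, then also $\bE[\rho(\hat q_n)]\to1$ as $n\to\infty$. Consequently, for every $N$ and every bounded $\varphi$,
\[
\limsup_{t\to\infty}\bE\Big[\big((\varphi,\pi)-(\varphi,\pi_t^N)\big)^2\Big]\le\frac{c_\varphi}{N}.
\]
\end{thm}
\begin{proof}
Deferred to Appendix~\ref{app:one}.
\end{proof}

\subsection{Convergence rate with other analytic proposals}

Corollary~\ref{cor:rate} does not use convexity of $\theta\mapsto\rho(q_\theta)$. It applies to any family with a small atlas.

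\begin{lem}\label{lem:analytic}
Let $\sX=\bR^d$ or $\sX=[0,1)^d$. Suppose there are $a,b,\nu>0$ such that, for all $\theta\in\Theta$ and $x\in\sX$,
\begin{itemize}
\item[(i)] $q_\theta(x)\le b(1+\|x\|_\infty)^{-d-\nu}$, and
\item[(ii)] $q_\theta$ has a holomorphic extension, of modulus at most $b\,q_\theta(x)$, to the complex polydisc with centre $x$ and radius $a(1+\|x\|_\infty)$.
\end{itemize}
Then there are $\eps$-atlases of dimension $d$ with $K=\mathcal O(\log(1/\eps))$. If $\sX=[0,1)^d$, one can take $K=\mathcal O(1)$. Conditions (i) and (ii) hold for Student densities whose location, positive definite scale matrix and positive degrees of freedom range over a compact set.
\end{lem}
\begin{proof}
Deferred to Appendix~\ref{app:analytic}.
\end{proof}

For such families, Corollary~\ref{cor:rate} with $\omega=1$ and $p=4$ gives
\begin{equation}\label{eq:analytic}
\bE[\rho(\hat q_n)]\le\rmix+\frac{CM_4}{n}\times
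\begin{cases}(\log8n)^{d+2}&\text{if }\sX=\bR^d,\\ (\log8n)^{d}&\text{if }\sX=[0,1)^d,\end{cases}
\end{equation}
with $C$ depending only on the family. The MSE bound follows as in Theorem~\ref{thm:main}.

\subsection{Lower bounds}

A \emph{procedure with budget $n$} chooses $n$ points sequentially, possibly at random, observes $\Pi$ at each, and returns an arbitrary density $\hat q$. Its excess is $\cE(\Pi)=\bE[\rho(\hat q)]-\rmix$. We call the procedure \emph{internal} if each point is drawn, given the past, from a member or a mixture of the family. OAIS is internal, as is any adaptive mixture sampler with components in the family.

The first result shows that the exponent in Theorem~\ref{thm:main} is optimal and that internal procedures cannot attain it.

\begin{thm}\label{thm:low1}
Let $q_\theta(x)=\theta e^{-\theta x}$ on $[0,\infty)$, with $\Theta=[1,3]$, and let $p\in(2,4]$. There are constants $M,c,n_0>0$ such that, for every procedure with budget $n\ge n_0$, some target with $M_p\le M$ has
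\[
\cE(\Pi)\ge c\,n^{-\kappa}.
\]
If the procedure is internal, some such target has $\cE(\Pi)\ge c\,n^{-3\kappa/(3+\kappa)}$. For $p=4$ these rates are $n^{-1}$ and $n^{-3/4}$.
\end{thm}
\begin{proof}
Deferred to Appendix~\ref{app:low1}.
\end{proof}

The second result concerns the logarithms. Write $\varpi=6.28\ldots$ for the period of the cosine. On $[0,1)^d$, the \emph{wrapped Cauchy family} is
\[
q_\theta(x)=\prod_{i=1}^d\frac{3}{5-4\cos(\varpi(x_i-\theta_i))},\qquad\theta\in[0,1]^d .
\]
The \emph{von Mises family} has densities proportional to $\exp\big(\sum_i[\theta_i\cos(\varpi x_i)+\theta_i'\sin(\varpi x_i)]\big)$, where $\theta_i^2+(\theta_i')^2\le1$ for each $i$. It satisfies Assumption~\ref{ass:exp} with $d_\theta=2d$. Both families satisfy the conditions of Lemma~\ref{lem:analytic}, and for both $M_4$ is uniformly bounded over all $\Pi$ with values in $\{1,2\}$.

\begin{thm}\label{thm:low2}
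For each $d$ there are $c,n_0>0$ such that, for every procedure with budget $n\ge n_0$, some $\Pi$ with values in $\{1,2\}$ has
\[
\cE(\Pi)\ge\frac{c(\log n)^d}{n}\quad\text{(wrapped Cauchy)},\qquad
\cE(\Pi)\ge\frac cn\Big(\frac{\log n}{\log\log n}\Big)^d\quad\text{(von Mises)}.
\]
\end{thm}
\begin{proof}
Deferred to Appendix~\ref{app:low2}.
\end{proof}

Thus \eqref{eq:analytic} is minimax optimal up to a constant for the wrapped Cauchy family, and up to a factor $(\log\log n)^d$ for the von Mises family.

\begin{rem}
The lower bounds concern the quality of the proposal. If $|\varphi|=1$ and $(\varphi,\pi)=0$, then $\rho(q)$ is exactly the asymptotic variance of \eqref{eq:snis}, so $\rho$ is the relevant quantity for this estimator. We make no claim about other estimators of $(\varphi,\pi)$. $\square$
\end{rem}

\section{Conclusions}\label{sec:conc}

Under a fourth moment condition on the weights, an adaptive importance sampler can match the best mixture of an exponential family up to an error of order $1/(tN)$, apart from logarithms. This lowers both the limit and the adaptation term of the OAIS bound. The exponent is optimal, and reaching it can require evaluating the target at points that are not drawn from the family.

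The improvement is for fixed dimension. The number of coefficients grows exponentially with $d_\theta$, as does the logarithmic factor, so in high dimension \eqref{eq:am} may be the smaller bound at moderate $t$. Theorem~\ref{thm:low2} shows that a logarithmic power proportional to the dimension is unavoidable against all mixtures, but we have not determined the best power for general exponential families. We have also not analysed the arithmetic cost of the steps in Remark~\ref{rem:cost}. Structured classes of mixtures, for which these costs might be polynomial in the dimension, would be a natural next case.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:weaker}}\label{app:weaker}

Let $b=1+\sup_\Theta\|\nabla A\|_2$. On $\{\|T\|_2>b\}$ we have $\|T-\nabla A(\theta)\|_2\ge1$. Hence \eqref{eq:amass} bounds the integral of $\pi^4/q_\theta^3$ over this set, uniformly in $\theta$.

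Choose $\theta',\theta''\in\Theta$ giving distinct distributions. The number $(\theta'-\theta'')^\top(\nabla A(\theta')-\nabla A(\theta''))$ is the sum of the two Kullback--Leibler divergences between them, so it is positive. Therefore
\[
\|T-\nabla A(\theta')\|_2^2+\|T-\nabla A(\theta'')\|_2^2\ge\tfrac12\|\nabla A(\theta')-\nabla A(\theta'')\|_2^2>0 .
\]
On $\{\|T\|_2\le b\}$, the ratios $q_{\theta'}/q_\theta$ and $q_{\theta''}/q_\theta$ are bounded uniformly in $\theta\in\Theta$. The integral of $\pi^4/q_\theta^3$ over this set is thus at most a constant times the sum of the integrals in \eqref{eq:amass} at $\theta'$ and $\theta''$. $\square$

\subsection{Proof of Lemma~\ref{lem:atlas}}\label{app:atlas}

Write $d=d_\theta$. Choose $a>0$ such that the compact set $\Theta+[-a,a]^d$ lies in the interior of $\{A<\infty\}$. Cover it by finitely many small cubes within that interior, and let $\theta_1,\dots,\theta_v$ be their vertices. For $\theta\in\Theta$, the point $\theta+a\,\mathrm{sign}(T(x))$ lies in the convex hull of the $\theta_i$. Hence $\theta^\top T(x)+a\|T(x)\|_1\le\max_i\theta_i^\top T(x)$. Since $A$ is bounded on $\Theta$, there is $C_0\ge1$ such that
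\[
q_\theta\le C_0e^{-a\|T\|_1}\sum_{i=1}^vq_{\theta_i}\qquad\text{for all }\theta\in\Theta .
\]

Set $L=a^{-1}\log(C_0v/\eps)$, $R=\max\{1,\sup_\Theta\|\theta-\theta_0\|_1\}$ and $s=1/(5R\omega)$. Cover $[-L,L]^d$ by at most $(L/s+1)^d$ disjoint half-open cubes of side $2s$. Let $\sX_0$ be the set on which $T$ lies in none of them. On $\sX_0$ we have $q_\theta\le u:=(\eps/v)\sum_iq_{\theta_i}$, which gives part (i) of Definition~\ref{def:atlas}.

Let $\sX_1,\dots,\sX_K$ be those preimages of cubes that are not null, and let $z_j$ be the centre of the $j$-th cube. On $\sX_j$, put $\tau_j=(T-z_j)/s$ and $\mu_j=q_{\theta_0}/q_{\theta_0}(\sX_j)$. Part (ii) holds with
\[
c_j(\theta)=q_{\theta_0}(\sX_j)\,e^{(\theta-\theta_0)^\top z_j-A(\theta)+A(\theta_0)},\qquad F_{j,\theta}(z)=e^{s(\theta-\theta_0)^\top z},
\]
because $\|F_{j,\theta}-1\|_*=e^{2s\|\theta-\theta_0\|_1}-1\le e^{2/5}-1<1/2$. $\square$

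\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

On $\sX_j$, put $q'=q+(\eps/K)\mu_j$. Then $\int_{\sX'}q'\le1+\eps$ and $q'=c_j'H_j(\tau_j)\mu_j$, where
\[
c_j'=c_j+\eps/K\ge2\lambda_j,\qquad H_j=(c_jF_j+\eps/K)/c_j'\in\cF .
\]
The norm $\|\cdot\|_*$ is submultiplicative. Hence $1/H_j=\sum_{i\ge0}(1-H_j)^i$ satisfies $\|1/H_j-1\|_*\le1$. On $[-1,1]^d$, the terms of $1/H_j$ of degree at least $l\ge1$ therefore have absolute values summing to at most $2^{-l}$. Let $Q_j$ be the truncation of $1/H_j$ to degree at most $k$. On that cube,
\[
\tfrac12\le Q_j\le\tfrac32,\qquad|Q_jH_j-1|\le\tfrac54\,2^{-k-1}\le\eps .
\]
Let $\beta=(1+\eps)/(1-\eps)\le4/3$, and let $g\in\cV$ have the polynomials $P_j=\beta Q_j/c_j'$. Then $0<P_j\le2/c_j'\le1/\lambda_j$ and $\max P_j\le3\min P_j$ on the cube. Moreover, $gq'=\beta\,(Q_jH_j)(\tau_j)$ on $\sX_j$, so
\[
1+\eps\le gq'\le\frac{(1+\eps)^2}{1-\eps}.
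\]
The left inequality gives $\int_{\sX'}1/g\le1$, so $g\in\cG$. The right one gives the claim, since $q\le q'$. $\square$

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

All integrals are over $\sX'$. Put $a=1/\hat g$ and $b=1/g$. These functions are at least $\lambda$ and have integrals at most one. Define
\[
\delta=\frac12\int\frac{(a-b)^2}{a+b}.
\]
Then
\[
0<\int\frac{2}{\hat g+g}=\int\frac{2ab}{a+b}=\int\frac{a+b}{2}-\delta\le1-\delta .
\]
Thus $\delta<1$, and $g'=(1-\delta)(\hat g+g)/2$ satisfies the integral constraint in \eqref{eq:G}. The other constraints are preserved by averaging and by multiplying by a number in $(0,1]$. Hence $g'\in\cG$. Using the optimality of $\hat g$ twice,
\[
\hat\cL(\hat g)\le\hat\cL(g')=(1-\delta)\,\frac{\hat\cL(\hat g)+\hat\cL(g)}{2}\le(1-\delta)\hat\cL(g),
\]
which says that $\hat\cL(f)\le0$. Both $\hat g$ and $(1-\delta)g$ lie between $0$ and $1/\lambda$, so $|f|\le1/\lambda$. Finally,
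\[
\|\hat g-g\|_\lambda^2=\int\frac{(a-b)^2}{a+b}\Big(\frac{\lambda^3}{ab^2}+\frac{\lambda^3}{a^2b}\Big)\le4\delta,\qquad\|g\|_\lambda^2\le\int\lambda\le1 .
\]
Therefore $\|f\|_\lambda\le2\sqrt\delta+\delta\le3\sqrt\delta$. $\square$

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We may assume that the right side of \eqref{eq:oracle} is finite and, by scale invariance, that $\Pi=\pi$. Let $\cL(f)=\int_{\sX'}\pi^2f$, so that $\bE[\hat\cL(f)]=\cL(f)$ for each fixed $f\in\cV$. Define
\[
y=\frac{D\pi^2}{n\lambda^2},\qquad S_1=\{x\in\sX':y(x)\le1\},\qquad S_2=\sX'\setminus S_1 .
\]
For $i=1,2$, let $\cL_i(f)=\cL(f\mathbf 1_{S_i})$ and $\hat\cL_i(f)=\hat\cL(f\mathbf 1_{S_i})$. This splitting is used only in the analysis.

We first bound the sampling error on $S_1$. The functions $e_{j,l}=\lambda_j^{-3/2}E_{j,l}(\tau_j)\mathbf 1_{\sX_j}/\mu_j$ form an orthonormal basis of $\cV$ for $\|\cdot\|_\lambda$. Since $\cV$ is finite-dimensional, expansions in this basis hold outside a single null set, which the sample avoids almost surely. By \eqref{eq:r}, we have $\sum_{j,l}e_{j,l}^2=Dr/\lambda^3$. Put
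\[
\xi=\Big(\sum_{j,l}\big(\cL_1(e_{j,l})-\hat\cL_1(e_{j,l})\big)^2\Big)^{1/2}.
\]
Then $|\cL_1(f)-\hat\cL_1(f)|\le\xi\|f\|_\lambda$ for all $f\in\cV$ simultaneously. Bounding each variance by a second moment gives
\begin{equation}\label{eq:xi}
\bE[\xi^2]\le\frac1n\int_{S_1}\frac{\pi^4}{r}\sum_{j,l}e_{j,l}^2=\frac Dn\int_{S_1}\frac{\pi^4}{\lambda^3}=\int_{S_1}\frac{\pi^2}{\lambda}\,y .
\end{equation}
On $S_2$ we use $\zeta=\cL_2(1/\lambda)+\hat\cL_2(1/\lambda)$. It bounds $|\cL_2(f)-\hat\cL_2(f)|$ whenever $|f|\le1/\lambda$, and $\bE[\zeta]=2\int_{S_2}\pi^2/\lambda$.

Now take $g$ from Lemma~\ref{lem:approx}. The Cauchy--Schwarz inequality gives
\[
\pi(\sX')^2\le\cL(g)\int_{\sX'}\frac1g\le\cL(g),\qquad\pi(\sX_0)^2\le\rho(q)\int_{\sX_0}q\le\eps\rho(q).
\]
Since $\pi(\sX')^2+\pi(\sX_0)^2\ge1/2$, it follows that $\cL(g)\ge1/2-\eps\rho(q)$. With $\delta$ and $f$ from Lemma~\ref{lem:curv},
\begin{align*}
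\cL(\hat g)-\cL(g)=\cL(f)-\delta\cL(g)&\le\cL(f)-\hat\cL(f)-\delta/2+\eps\rho(q)\\
&\le3\xi\sqrt\delta+\zeta-\delta/2+\eps\rho(q)\\
&\le\tfrac92\xi^2+\zeta+\eps\rho(q).
\end{align*}
By \eqref{eq:xi} and the inequality $\min\{y,1\}\le y^\kappa$,
\[
\bE\big[\tfrac92\xi^2+\zeta\big]\le\frac92\int_{\sX'}\frac{\pi^2}{\lambda}\,y^\kappa=\frac92\Big(\frac Dn\Big)^\kappa\int_{\sX'}\frac{\pi^p}{\lambda^{p-1}} .
\]

The right side of \eqref{eq:qhat} has integral at most $1+\eps$, and $u\ge q$ on $\sX_0$. Together with Lemma~\ref{lem:approx}, this gives
\[
\rho(\hat q_n)\le(1+\eps)\Big(\cL(\hat g)+\int_{\sX_0}\frac{\pi^2}{q}\Big),\qquad
\cL(g)+\int_{\sX_0}\frac{\pi^2}{q}\le\frac{(1+\eps)^2}{1-\eps}\,\rho(q).
\]
Combining the last three displays proves \eqref{eq:oracle}, because for $\eps\le1/8$ we have
\[
\frac{(1+\eps)^3}{1-\eps}+\eps(1+\eps)\le1+7\eps,\qquad\tfrac92(1+\eps)\le6 .\qquad\square
\]

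\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

The bounds on $K$ and $D$ in the proof of Theorem~\ref{thm:main} each gain a factor $\omega^{d_\theta}$. The remainder in Corollary~\ref{cor:rate} thus gains a factor of at most $\omega^{2d_\theta+3}$, which is the first claim. By \eqref{eq:env}, the last term of \eqref{eq:oracle} still tends to zero.

Suppose that $T$ is one-to-one, and fix $\eta\in(0,1)$. Extending each $\mu_j$ by zero, put
\[
q^{(n)}=(1-\eta)\sum_{j=1}^K\pi(\sX_j)\mu_j+\eta q_{\theta_0}.
\]
Since $c_j(\theta_0)=q_{\theta_0}(\sX_j)$, this function is admissible, with $F_j=1$, as soon as $\omega\ge1/\eta$.

Let $\mathcal A_n$ be the operator that replaces a function by its $q_{\theta_0}$-average on each $\sX_j$, $j\in[K]$, and by zero on $\sX_0$. It is a contraction of $L_1(q_{\theta_0})$. The cubes shrink and cover $[-L,L]^{d_\theta}$ with $L\to\infty$. Hence $\mathcal A_n(V\circ T)\to V\circ T$ in $L_1(q_{\theta_0})$ for every continuous $V$ with compact support. A one-to-one Borel map has a Borel inverse on its image, so such functions $V\circ T$ are dense in $L_1(q_{\theta_0})$. It follows that $\mathcal A_n(\pi/q_{\theta_0})\to\pi/q_{\theta_0}$ in $L_1(q_{\theta_0})$, that is, $q^{(n)}\to(1-\eta)\pi+\eta q_{\theta_0}$ in $L_1$.

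The functions $\pi^2/q^{(n)}$ are dominated by the integrable function $\pi^2/(\eta q_{\theta_0})$. Dominated convergence, applied along almost everywhere convergent subsequences, gives
\[
\lim_{n\to\infty}\rho(q^{(n)})=\rho\big((1-\eta)\pi+\eta q_{\theta_0}\big)\le\frac1{1-\eta}.
\]
Theorem~\ref{thm:oracle} now yields $\limsup_n\bE[\rho(\hat q_n)]\le1/(1-\eta)$. Let $\eta\to0$ and recall that $\rho(\hat q_n)\ge1$. The statement about the MSE follows from Theorem~\ref{thm:is}. $\square$

\subsection{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

Choose $R>2$ with $b\big((1-2/R)^{-d}-1\big)\le1/2$. Consider a cube in $\sX$ with centre $z_j$ and half-side $s_j\le a(1+\|z_j\|_\infty)/R$. By Cauchy's estimates, the Taylor coefficients of $F(z)=q_\theta(z_j+s_jz)/q_\theta(z_j)$ satisfy $|f_\alpha|\le bR^{-|\alpha|}$. Hence $F\in\cF$. The cube is therefore a valid cell, with $\mu_j$ uniform and $\tau_j(x)=(x-z_j)/s_j$.

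The sets $[0,1)^d$ and $[-1,1]^d$, and each shell $\{2^i<\|x\|_\infty\le2^{i+1}\}$ with $i\ge0$, can be divided into a number of such cubes that does not depend on $i$. On $[0,1)^d$, take $\sX_0$ empty. On $\bR^d$, use the first $\mathcal O(\log(1/\eps))$ shells, so that $u=b(1+\|x\|_\infty)^{-d-\nu}$ has integral at most $\eps$ outside them.

A Student density is a constant times a negative power of a quadratic polynomial $Q_\theta$. On a compact parameter set, $Q_\theta(x)$ is uniformly comparable to $(1+\|x\|_\infty)^2$, which gives (i). For small $a$ we also have $|Q_\theta(z)-Q_\theta(x)|\le Q_\theta(x)/2$ on the polydisc, which gives (ii). $\square$

\subsection{Proof of Theorem~\ref{thm:low1}}\label{app:low1}

We hide a narrow spike in the tail of $q_3$. Let $b=144^2$, let $J$ be an integer chosen below, and set $s=J^{-\kappa}$ and $\eta=bs^{2/3}$. Assume that $J$ is large enough for $\eta\le1/2$. Define $L$ by $e^{-3L}=s$, and divide $I=[L,L+1)$ into equal intervals $I_1,\dots,I_J$. The targets are
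\[
\Pi_0=q_3,\qquad\Pi_i=q_3+H\mathbf 1_{I_i}\quad(i\in[J]),\qquad H=bs\sqrt J .
\]
For $i\ge1$ they share the normalising constant $Z=1+H/J\in[1,2]$. Since $q_\theta(x)\ge e^{-3x}$ for $\theta\in[1,3]$, all the targets satisfy
\[
M_p\le2^{p-1}\Big(3^{p-1}+\frac{H^p}{J}\Big(\frac{e^3}{s}\Big)^{p-1}\Big)=2^{p-1}\big(3^{p-1}+b^pe^{3(p-1)}\big)=:M .
\]

We first bound $\rmix$ for $\Pi_i$, $i\ge1$. The mixture $q=(1-\eta)q_3+\eta q_1$ satisfies $q\ge\max\{q_3/2,\eta q_1\}$. Hence
\[
\int\frac{q_3^2}{q}=1+\eta^2\int\frac{(q_1-q_3)^2}{q}\le1+2\eta^2+\int_0^\infty\min\{\eta^2e^x,\eta e^{-x}\}\,\md x\le1+4\eta^{3/2}
\]
and
\[
\int_{I_i}\frac{2Hq_3+H^2}{q}\le\frac{4H}{J}+\frac{H^2e^{L+1}}{J\eta}\le(4+e)bs .
\]
As $\eta^{3/2}=b^{3/2}s$, we obtain
\begin{equation}\label{eq:spike}
Z^2\rmix\le1+11b^{3/2}s\qquad\text{for each }\Pi_i,\ i\ge1 .
\end{equation}

Now run the procedure on $\Pi_0$. Let $U$ be the set of indices $i$ for which $I_i$ contains no evaluation point. We choose $J$ so that $\bE|U|\ge J/2$. For a general procedure, $J=2n$ suffices. For an internal one, each point falls in $I$ with probability at most $e^{-L}=J^{-\kappa/3}$, so $J=\lceil(2n)^{3/(3+\kappa)}\rceil$ suffices. In both cases, it remains to show that $\cE(\Pi_i)\ge s$ for some $i\ge0$.

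Suppose that $\cE(\Pi_0)<s$. Let $\hat q$ be the output on $\Pi_0$, and put $v_i=\hat q(I_i)$ and $v=\hat q(I)$. These numbers are almost surely positive. For $\Pi_0$ we have $\rmix=1$ and
\[
\rho(\hat q)-1=\int\frac{(q_3-\hat q)^2}{\hat q}\ge\int_I(\hat q-2q_3)\ge v-2s,
\]
so $\bE[v]\le3s$.

Let $\hat q^{(i)}$ be the output on $\Pi_i$, using the same random seed. We always have $\int\Pi_i^2/\hat q^{(i)}\ge Z^2\ge1$. If $i\in U$, the two runs coincide, and the Cauchy--Schwarz inequality gives
\[
\int\frac{\Pi_i^2}{\hat q^{(i)}}\ge\int\frac{q_3^2}{\hat q}+H^2\int_{I_i}\frac1{\hat q}\ge1+\frac{b^2s^2}{Jv_i}.
\]
Two further applications of the same inequality yield
\[
\frac1J\sum_{i=1}^J\bE\int\frac{\Pi_i^2}{\hat q^{(i)}}\ge1+b^2s^2\,\bE\Big[\frac{(|U|/J)^2}{v}\Big]\ge1+\frac{b^2s^2}{4\,\bE[v]}\ge1+\frac{b^2s}{12}=1+12b^{3/2}s .
\]
By \eqref{eq:spike}, the average of $\cE(\Pi_i)$ over $i\in[J]$ is at least $b^{3/2}s/Z^2\ge s$. $\square$

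\subsection{Proof of Theorem~\ref{thm:low2}}\label{app:low2}

We use Assouad's hypercube argument \citep[Chapter 2]{tsybakov2009}, with random targets for which each evaluation reveals one noisy bit.

Both families contain all densities $\prod_i\psi(x_i-\theta_i)$, $\theta\in[0,1]^d$, for an even periodic density $\psi$. Let $\psi_l=\int_0^1\psi(y)\cos(\varpi ly)\,\md y\le1$. In the wrapped Cauchy case, $\psi_l=2^{-l}$. In the von Mises case, $\psi(y)\propto e^{\cos(\varpi y)}$ and $\psi_l=I_l(1)/I_0(1)\ge2^{-l-1}/l!$, where $I_l$ is the modified Bessel function. For large $n$ we can therefore choose an integer $\ell$ with
\[
\big(\ell/\min_{l\le\ell}\psi_l\big)^d\le\sqrt n,
\]
of order $\log n$ in the first case and $\log n/\log\log n$ in the second. Let $\cE^*$ be the supremum of $\max\{\cE(\Pi),0\}$ over $\Pi$ with values in $\{1,2\}$. It suffices to prove that $\cE^*\ge2^{-d-11}\ell^d/n$.

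For $\alpha\in[\ell]^d$, the functions $e_\alpha(x)=\prod_i\sqrt2\cos(\varpi\alpha_ix_i)$ are orthonormal, have mean zero, and are bounded by $2^{d/2}$. Put $a=(160\cdot2^dn)^{-1/2}$. For a vector of signs $\sigma=(\sigma_\alpha)$, define
\[
f_\sigma=1+a\sum_\alpha\sigma_\alpha e_\alpha,\qquad G_\sigma=1+a\sum_\alpha\frac{\sigma_\alpha e_\alpha}{\prod_i\psi_{\alpha_i}} .
\]
Both are densities with values in $[0.9,1.1]$, and $f_\sigma$ is the mixture with mixing density $G_\sigma$. By Remark~\ref{rem:general} and the bound $Z_\pi\le2$, every fixed $\sigma$ and every fixed $\Pi$ with values in $\{1,2\}$ satisfy
\begin{equation}\label{eq:ex}
\bE\int\frac{\Pi^2}{\hat q}-\int\frac{\Pi^2}{f_\sigma}\le4\cE^* .
\end{equation}

Draw $\sigma$ uniformly. Divide $[0,1)^d$ into $J^d$ equal cubes, and let $\tilde f_\sigma$ equal, on each cube, the value of $f_\sigma$ at its centre. Independently on each cube, set $\Pi=2$ with probability $(5\tilde f_\sigma^2-2)/6\in[0.34,0.68]$, and $\Pi=1$ otherwise. Then $\bE[\Pi^2\mid\sigma]=\frac52\tilde f_\sigma^2$. In particular, $\bE\int\Pi^2/f_\sigma=\frac52+o(1)$, where $o(1)$ refers to $J\to\infty$ with $n$ fixed.

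Let $\bar f$ equal $\tilde f_\sigma$ on the cubes that the procedure does not visit, and zero on the others. At most $n$ cubes are visited, so $\|\bar f-f_\sigma\|_{L_2}=o(1)$ uniformly over all outcomes. Put $\tilde q=\min\{\hat q,2\}$. The map $y\mapsto(y-\bar f)^2/y$ increases for $y\ge\bar f$, and $\bar f\le2$. Hence, pointwise,
\[
\bar f^2/\hat q\ge2\bar f-\hat q+\tfrac12(\bar f-\tilde q)^2 .
\]
Given $\sigma$, the random seed and the observations, the values of $\Pi$ on unvisited cubes keep their original law. Thus
\[
\bE\int\frac{\Pi^2}{\hat q}\ge\frac52\,\bE\int\frac{\bar f^2}{\hat q}\ge\frac52+\frac54\,\bE\|f_\sigma-\tilde q\|_{L_2}^2-o(1).
\]
Averaging \eqref{eq:ex} and applying Bessel's inequality, we obtain
\begin{equation}\label{eq:bessel}
4\cE^*\ge\frac54\sum_\alpha\bE\Big[\Big(a\sigma_\alpha-\int\tilde q\,e_\alpha\Big)^2\Big]-o(1).
\end{equation}

Changing one sign $\sigma_\alpha$ changes $\tilde f_\sigma$ by at most $2/\sqrt{160n}$, and so changes each Bernoulli parameter by at most $4/\sqrt{160n}$. The Kullback--Leibler divergence between Bernoulli laws with parameters $y,y'\in[0.34,0.68]$ is at most $(y-y')^2/(y'(1-y'))\le5(y-y')^2$. Each newly visited cube therefore contributes at most $1/(2n)$ to the divergence between the two laws of the run, and repeated visits contribute nothing. By the chain rule and Pinsker's inequality, these laws are at total variation distance at most $1/2$.

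Consequently, any estimate of $\sigma_\alpha$, including the sign of $\int\tilde q\,e_\alpha$, is wrong with probability at least $1/4$. Each expectation in \eqref{eq:bessel} is then at least $a^2/4$. Letting $J\to\infty$ gives $\cE^*\ge\frac5{64}a^2\ell^d=2^{-d-11}\ell^d/n$. $\square$

\end{document}
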